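# When Are All Learnable Problems Privately Learnable? (a characterization on countable domains)

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix a domain $\mathcal X$, countable unless stated otherwise, and a class $\mathcal Q\subseteq\Delta(\mathcal X)$ of distributions on it. Examples are drawn i.i.d. from an unknown $p\in\mathcal Q$. We write TV for total variation distance, KL for relative entropy, and $p(f)$ for the mean of $f$ under $p$. Logarithms are natural.

**Definition 1.1.** A *learning problem* consists of a hypothesis space $\mathcal W$, an integer $k$, and a loss $c:\mathcal W\times\mathcal X^k\to[0,1]$ evaluated on $k$ held-out examples. The *risk* of $w$ is $R_p(w)=\mathbb E_{V\sim p^k}\,c(w,V)$. The problem is *learnable over $\mathcal Q$* if, for every $\alpha>0$, some algorithm $A$ with a fixed sample size satisfies
$$\mathbb E\,R_p(A(S))\le \inf_w R_p(w)+\alpha\qquad\text{for all }p\in\mathcal Q.$$

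Classification and bounded regression have $k=1$, while ranking and contrastive objectives have $k>1$.

We say that a guarantee can be met *privately* if, for every $\gamma>0$, it is met by a $(1,\gamma/n)$-differentially private algorithm with some sample size $n$. Our lower bounds refute this weak requirement. Our algorithms satisfy a stronger one: they are $(\varepsilon,\delta)$-private for any $\varepsilon,\delta\in(0,1)$, with $n=O(\log(2/\delta)/\varepsilon)$ when all other parameters are fixed.

Ashtiani's conjecture [Ash22], proved in [Act26, AAB⁺26], says that a class that is learnable in TV is privately learnable in TV. The proof releases a synthetic sample, so over such a class *every* learnable problem is privately learnable. Over $\Delta(\mathbb N)$ this conclusion fails, as the lower bound for thresholds shows [ALMM19]. Between these extremes, VC classes are privately learnable when all marginals are smooth with respect to one known measure [HRS20, BSR26].

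We determine exactly the classes over which all learnable problems are privately learnable. The answer relaxes density estimation in two ways.

**Definition 1.2.** A *model* is a map $F:\mathcal Q\to\Delta(\mathcal X)$. Consider estimators $S\mapsto\nu_S\in\Delta(\mathcal X)$ that receive $S\sim p^m$.

- $F$ is *learnable* if for every $\eta>0$ some estimator has $\mathbb E\,\mathrm{TV}(\nu_S,F(p))\le\eta$ for all $p\in\mathcal Q$.
- An estimator is an *$(m,C,\eta)$-cover* of $F$ if, for all $p\in\mathcal Q$,
$$\Pr_{S\sim p^m,\;x\sim F(p)}\big[F(p)(x)>C\,\nu_S(x)\big]\le\eta .$$
$F$ is *coverable* if for every $\eta>0$ it has such a cover with finite $m$ and $C$.

We call $\mathcal Q$ learnable or coverable when the model $F(p)=p$ is.

A cover may put almost all of its mass in the wrong place. Every learnable model is coverable, since for $C=2$ the probability above is at most $2\,\mathbb E\,\mathrm{TV}(\nu_S,F(p))$.

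**Definition 1.3.** A *discriminator* is a function $T:\mathcal X\times\mathcal X^k\to[0,1]$, read as a score for how fake $x$ looks next to $k$ real examples. A model $F$ *$\alpha$-fools* $T$ if, for all $p\in\mathcal Q$,
$$\mathbb E_{x\sim F(p),\,V\sim p^k}\,T(x,V)\le\mathbb E_{x\sim p,\,V\sim p^k}\,T(x,V)+\alpha .$$

**Theorem 1.4.** *For a class $\mathcal Q$ on a countable domain, the following are equivalent.*

*(a) Every learning problem, with any $k$, that is learnable over $\mathcal Q$ is privately learnable over $\mathcal Q$.*

*(b) For every learning problem, algorithm $A$ and $\alpha>0$, one can privately achieve expected risk at most $\mathbb E R_p(A(S))+\alpha$ for all $p\in\mathcal Q$.*

*(c) For every $\alpha>0$, every discriminator is $\alpha$-fooled by some learnable model.*

*(d) For every $\alpha>0$, every discriminator is $\alpha$-fooled by some coverable model.*

We call such classes *pseudo-learnable*. Conditions (c) and (d) do not mention privacy, and they concern only a single synthetic example.

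**Corollary 1.5.** *Let $\mathcal Q$ be pseudo-learnable.*

*(i) Every class of finite VC dimension is privately, properly and agnostically learnable when the marginal lies in $\mathcal Q$.*

*(ii) If some estimator learns $\mathcal Q$ to one fixed TV error $\alpha$ with failure probability $\beta\in(0,1/2]$, then $\mathcal Q$ can be learned privately to error $3\alpha$ with failure probability $6\beta$.*

Part (ii) concerns the fixed-error regime of the counterexample in [BKMS24].

By (d), every coverable class is pseudo-learnable. In that case the conversion is quantitative, and its cost is logarithmic in $C$. In particular, a density estimator with *any finite* excess log-loss suffices.

**Theorem 1.6.** *Let $A$ be an algorithm that uses $\ell$ examples for a learning problem with $k$ held-out examples, and let $\alpha,\varepsilon,\delta\in(0,1)$. Assume one of the following.*

- *$\mathcal Q$ has an $(m,C,\frac{\alpha}{4\ell})$-cover with $C\ge e$. In this case set $B=\ell\log C$.*
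- *Some $m$-sample estimator has $\mathbb E\,\mathrm{KL}(p\|\nu_S)\le K$ for all $p\in\mathcal Q$. In this case set $B=4(\ell K+1)/\alpha$.*

*Then an $(\varepsilon,\delta)$-differentially private algorithm has expected risk at most $\mathbb E R_p(A(S))+\alpha$ for all $p\in\mathcal Q$, using*
$$n=O\!\left(\frac m\varepsilon\Big(\frac B\alpha+\log\frac2\delta\Big)+\frac{kB}{\alpha\min\{\alpha,\varepsilon\}}\right)\tag{1}$$
*examples. This also holds on any measurable domain, if $p$ and $\nu_S$ are read as jointly measurable densities with respect to a fixed $\sigma$-finite measure.*

Learnability and coverability are themselves the exact conditions for two stronger demands.

A *task* specifies a countable set of answers and, for each $p\in\mathcal Q$, a subset of correct ones. It is *solvable* if every positive failure probability is attainable uniformly over $\mathcal Q$. Correctness need not be checkable from data.

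A set is an *$\alpha$-net* for a family $\mathcal E$ if it meets every $E\in\mathcal E$ with $p(E)\ge\alpha$. We say that $\mathcal Q$ has *private universal nets* if, for all $d,\alpha,\beta$, one can privately output a set of bounded size with the following property. For each $p\in\mathcal Q$ and each $\mathcal E$ of VC dimension at most $d$, the set is an $\alpha$-net with probability at least $1-\beta$. The algorithm is not told $\mathcal E$. Such a set plays the role of public data in semi-private learning [ABM19].

**Theorem 1.7.** *On a countable domain:*

*(i) Every task solvable over $\mathcal Q$ is privately solvable if and only if $\mathcal Q$ is learnable.*

*(ii) $\mathcal Q$ has private universal nets if and only if it is coverable.*

*(iii) Both implications in "learnable $\Rightarrow$ coverable $\Rightarrow$ pseudo-learnable" are strict.*

The "if" direction of (i) is due to [Act26, AAB⁺26].

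## 2 Private learning from a cover

Let $\mathcal Y$ be an output space with a $\sigma$-finite reference measure, which is counting measure in the countable case. Let $S\mapsto\nu_S$ map $m$ examples to a probability density on $\mathcal Y$.

---

**Algorithm 1** Reweighting a private prior

**Input:** A sample, the estimator $\nu$, a loss $c:\mathcal Y\times\mathcal X^k\to[0,1]$, and parameters $h,v,\lambda,\varepsilon$.

**Output:** An element of $\mathcal Y$.

1. Split the sample into blocks $S_1,\dots,S_{2h}$ of size $m$ and blocks $V_1,\dots,V_v$ of size $k$.
2. For $y\in\mathcal Y$ and $u>0$, let $J(y,u)=|\{i:\nu_{S_i}(y)>u\}|$.
3. Let $\mu$ be the measure with density
$$\mu(y)=\frac14\int_0^\infty\psi(J(y,u))\,du,\qquad\text{where }\ \psi(j)=\min\Big\{1,\frac{e^{\varepsilon j/2}-1}{e^{\varepsilon h/2}-1}\Big\}.$$
4. Add to $\mu$ an atom $\bot$ of mass $1/2$, and set $c(\bot,\cdot)=1$.
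5. Draw $y$ from the distribution proportional to $g\mu$, where $g(y)=\exp(-\lambda\sum_{s=1}^v c(y,V_s))$.
6. **return** $y$, or a fixed element of $\mathcal Y$ if $y=\bot$.

---

### 2.1 Approach

The algorithm of [Act26] couples synthetic datasets across blocks and releases the majority value. This requires the block estimates to be close to one another. Covers may share only an exponentially small fraction of their mass, so typically there is no majority.

Steps 2–4 instead build a measure that dominates a quarter of the pointwise median of the estimates. Good outputs may have exponentially small mass under it, and Step 5 uses held-out data to amplify them. This amplifies the additive privacy loss too. However, that loss decays exponentially in $h$, so the number of extra blocks is only logarithmic in the amplification factor.

**Proposition 2.1.** *For $B\ge1$ and $\alpha,\varepsilon,\delta\in(0,1)$, set*
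$$\lambda=\min\{\alpha,\varepsilon/2\},\qquad v=\Big\lceil\frac{2(B+2)}{\alpha\lambda}\Big\rceil,\qquad h=1+\Big\lceil\frac2\varepsilon\Big(\lambda v+\log\frac2\delta\Big)\Big\rceil .$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-differentially private, and its sample size satisfies (1). For every data distribution $p$ and every probability density $f$ on $\mathcal Y$, its output $\hat y$ satisfies*
$$\mathbb E R_p(\hat y)\le f(R_p)+\alpha+2\Pr_{S\sim p^m,\,y\sim f}\big[f(y)>e^B\nu_S(y)\big].$$

### 2.2 Proof of the conversion

*Proof of Proposition 2.1.* The sample size is $2hm+vk$, which gives (1). Convexity of the exponential gives $\psi(j)\le j/h$. Since $\iint J(y,u)\,du\,dy=2h$, we have $\mu(\mathcal Y)\le1/2$. Thus $\mu$ has total mass at most $1$, and the normalizer $\Xi=\int g\,d\mu$ satisfies
$$\tfrac12e^{-\lambda v}\le\Xi\le1 .$$

*Privacy.* Changing an example in some $V_s$ multiplies $g$ pointwise by a factor in $[e^{-\lambda},e^\lambda]$. Output probabilities then change by a factor of at most $e^{2\lambda}\le e^\varepsilon$.

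Now change an example in $S_i$, and mark the resulting quantities with primes. Put $\delta_0=\psi(1)$. Then
$$\psi(j+1)\le e^{\varepsilon/2}\psi(j)+\delta_0,\qquad \delta_0\le e^{-\varepsilon(h-1)/2}\le\tfrac\delta2e^{-\lambda v}\le\delta\,\Xi .$$
We have $J(y,u)\le J'(y,u)+\mathbf 1[u<\nu_{S_i}(y)]$. Integrating over $u$ gives
$$\mu(y)\le e^{\varepsilon/2}\mu'(y)+\tfrac14\delta_0\,\nu_{S_i}(y).$$
The atom at $\bot$ is unchanged and $g\le1$. So for every event $E$,
$$\int_E g\,d\mu\le e^{\varepsilon/2}\int_E g\,d\mu'+\tfrac14\delta_0 .$$
The same inequality with the inputs exchanged gives $\Xi'\le(e^{\varepsilon/2}+\delta/4)\,\Xi$. Dividing by $\Xi$, the output distributions $P,P'$ satisfy
$$P(E)\le e^{\varepsilon/2}\big(e^{\varepsilon/2}+\tfrac\delta4\big)P'(E)+\tfrac\delta4\le e^\varepsilon P'(E)+\delta .$$
This argument holds for any $v\ge0$, provided $h$ is set by the stated formula.

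*Risk.* Fix $S_1,\dots,S_{2h}$, and write $\hat c(y)=\sum_s c(y,V_s)$. For any probability measure $\rho$ and bounded function $\theta$, Jensen's inequality gives
$$\rho(\theta)-\mathrm{KL}(\rho\|\mu)\le\log\int e^\theta d\mu.\tag{2}$$
The distribution $\hat\rho$ of Step 5 satisfies $\lambda\hat\rho(\hat c)+\mathrm{KL}(\hat\rho\|\mu)=-\log\Xi$.

Apply (2) to $\hat\rho$ with $\theta=\lambda(vR_p-\hat c)$. Hoeffding's lemma gives $\mathbb E_V e^{\theta(y)}\le e^{\lambda^2v/8}$ for each $y$. By concavity of the logarithm,
$$\lambda v\,\mathbb E_V\hat\rho(R_p)\le\lambda^2v/8-\mathbb E_V\log\Xi .$$
Next apply (2) with $\theta=-\lambda\hat c$ to any $\rho$ that does not depend on the $V_s$. This gives $-\log\Xi\le\lambda\rho(\hat c)+\mathrm{KL}(\rho\|\mu)$. Hence
$$\mathbb E_V\hat\rho(R_p)\le\rho(R_p)+\frac{\mathrm{KL}(\rho\|\mu)}{\lambda v}+\frac\lambda8.\tag{3}$$

Let $G$ be the set of $y$ such that $f(y)\le e^B\nu_{S_i}(y)$ for at least $h$ indices $i$. For $y\in G$ and $u<e^{-B}f(y)$ we have $J(y,u)\ge h$. Therefore
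$$\mu(y)\ge\tfrac14e^{-B}f(y)\qquad\text{on }G.\tag{4}$$
Let $\rho$ equal $f$ on $G$ and put its remaining mass on $\bot$. Then $d\rho/d\mu\le4e^B$, so the last two terms of (3) sum to at most $\alpha$. Also $\rho(R_p)\le f(R_p)+f(\mathcal Y\setminus G)$.

Each $y\notin G$ fails the inequality defining $G$ for more than half of the blocks. Markov's inequality therefore gives
$$\mathbb E f(\mathcal Y\setminus G)\le2\Pr[f(y)>e^B\nu_S(y)].$$
Finally, replacing $\bot$ in Step 6 cannot increase the risk. $\square$

*Proof of Theorem 1.6.* Take $\mathcal Y=\mathcal X^\ell$, the estimator $\nu_S^\ell$, and the loss $c_A(Z,V)=\mathbb E_A\,c(A(Z),V)$. Apply Proposition 2.1 with accuracy $\alpha/2$ and $f=p^\ell$, and run $A$ on the resulting synthetic dataset. It remains to show that
$$\Pr_{S,\;Z\sim p^\ell}\big[p^\ell(Z)>e^B\nu_S^\ell(Z)\big]\le\alpha/4 .$$
Under the first assumption, this is a union bound over the $\ell$ coordinates.

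Under the second, the variable $\log(p^\ell(Z)/\nu_S^\ell(Z))$ has mean at most $\ell K$. Its negative part is at most $\nu_S^\ell(Z)/p^\ell(Z)$, which has mean at most $1$. Its positive part therefore has mean at most $\ell K+1$, and Markov's inequality applies. $\square$

### 2.3 An example

Let $\mathcal Q$ consist of all densities on $\mathbb R^d$ that are at most $\kappa\ge2$ times some unknown Gaussian density. It includes all Gaussians truncated to arbitrary sets of mass at least $1/\kappa$. It is neither learnable nor smooth with respect to a single probability measure, but it has small covers.

Let $\mathcal E$ be the family of positivity sets of quadratic polynomials. With $m=O(d^2/\eta^2)$ examples, the empirical measure $\hat p$ satisfies $\mathbb E\sup_{E\in\mathcal E}|\hat p(E)-p(E)|\le\eta/4$. Choose a Gaussian density $\nu_S$ that minimizes $\sup_{E\in\mathcal E}(\hat p(E)-\kappa\nu_S(E))$ to within $\eta/4$.

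Suppose $p\le\kappa\phi$ with $\phi$ Gaussian. Comparing the objective with its value at $\phi$ gives
$$\mathbb E\sup_{E\in\mathcal E}\big(p(E)-\kappa\nu_S(E)\big)\le3\eta/4 .$$
The set $E=\{\phi>(4\kappa/\eta)\nu_S\}$ belongs to $\mathcal E$ and has $\kappa\nu_S(E)\le\eta/4$. Thus $\mathbb E\,p(E)\le\eta$, and $\nu$ is an $(m,4\kappa^2/\eta,\eta)$-cover.

Attaching arbitrary binary labels only doubles $C$, since the cover can draw labels uniformly. Apply Theorem 1.6 to empirical risk minimization over any suitably measurable class of VC dimension $D$. This gives a private agnostic learner under these marginals with $\mathrm{poly}(d,D,\log\kappa,1/\alpha,1/\varepsilon,\log(1/\delta))$ examples.

## 3 The characterization

### 3.1 Approach

For the converse directions, we turn a private algorithm into a non-private estimator of its own output distribution. The next lemma is a form of the known implication from privacy to perfect generalization [BGH⁺23]. We include a short proof.

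**Fact 3.1** (Subsampling, [BBG18]). *Running a $(1,\delta)$-private algorithm on $n$ of $N$ examples, chosen uniformly without replacement, is $(\varepsilon',\delta n/N)$-private, where $e^{\varepsilon'}=1+(e-1)n/N$.*

**Lemma 3.2.** *Let $M$ be a $(1,\delta)$-private algorithm with $n$ examples and a countable output space. Let $M_p$ be its output distribution on a sample from $p$. For every $N\ge n$ there is an estimator $S\mapsto\kappa_S$ such that, for every $p$ and independent $S,S'\sim p^N$, we have $\mathbb E\kappa_S=M_p$ and*
$$\mathbb E\,\mathrm{TV}(\kappa_S,M_p)\le\mathbb E\,\mathrm{TV}(\kappa_S,\kappa_{S'})\le\sqrt{4n\delta+2n^2/N}.$$

*Proof.* Let $\kappa_S$ be the output distribution of the subsampled algorithm. Its mean is $M_p$, and the first inequality follows by convexity.

For $a\ge b\ge0$ we have $\sqrt a\le\sqrt{(a-e^{\varepsilon'}b)_+}+e^{\varepsilon'/2}\sqrt b$. Since $e^{\varepsilon'/2}-1\le n/N$,
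$$(\sqrt a-\sqrt b)^2\le2(a-e^{\varepsilon'}b)_++2(n/N)^2\,b .$$
Write $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. By Fact 3.1, neighboring inputs give output distributions with $H^2\le4\delta n/N+2n^2/N^2$.

Apply the Efron–Stein inequality to $\sqrt{\kappa_S(y)}$ and sum over $y$. This gives $\mathbb E H^2(\kappa_S,\kappa_{S'})\le4n\delta+2n^2/N$. The lemma follows because $\mathrm{TV}\le H$. $\square$

### 3.2 Proof of the main result

*Proof of Theorem 1.4.* The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are immediate. We use an intermediate condition:

$(*)$ For every discriminator $T$ and every $\alpha>0$, one can privately output a single example so that the model $p\mapsto M_p$ $\alpha$-fools $T$.

It suffices to prove (a)$\Rightarrow(*)$, (d)$\Rightarrow(*)$, $(*)\Rightarrow$(c) and (c)$\Rightarrow$(b).

**(a)$\Rightarrow(*)$.** Let the hypotheses be the nonempty finite sequences $Z$ of examples. Define
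$$D(Z;x,V)=\frac1{|Z|}\sum_{z\in Z}T(z,V)-T(x,V)\in[-1,1],$$
and let $\Delta_p(Z)$ be its mean over $(x,V)\sim p^{k+1}$. On $2k+2$ held-out examples, use the loss
$$\tfrac12\big(1+D(Z;x,V)\,D(Z;x',V')\big).$$
Its risk is $(1+\Delta_p(Z)^2)/2$.

If $Z\sim p^\ell$, then $\Delta_p(Z)$ is an average of $\ell$ independent centered variables bounded by $1$. So $\mathbb E\Delta_p(Z)^2\le1/\ell$. The infimum of the risk is therefore $1/2$, and the problem is learned by returning the sample.

By (a), excess risk $\alpha^2/2$ is attainable privately. This gives $\mathbb E|\Delta_p(Z)|\le\alpha$. Returning a uniformly random entry of $Z$ proves $(*)$.

**(d)$\Rightarrow(*)$.** Take a coverable model $F$ that $\alpha$-fools $T$, together with an $(m,C,\alpha)$-cover with $C\ge e$. Apply Proposition 2.1 with $\mathcal Y=\mathcal X$, loss $T$, $B=\log C$ and $f=F(p)$. The output $4\alpha$-fools $T$, and $\alpha$ is arbitrary.

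**$(*)\Rightarrow$(c).** Take $M$ from $(*)$ with $n\delta\le\alpha^2/8$, where $\alpha<1$. Apply Lemma 3.2 with $N=\lceil4n^2/\alpha^2\rceil$, so that $\mathbb E\,\mathrm{TV}(\kappa_S,\kappa_{S'})\le\alpha$. This estimates $M_p$ at one scale only. To get a model that is learnable at every scale, define
$$F_0(p)(x)=\mathbb E\min\{\kappa_S(x),\kappa_{S'}(x)\}.$$
We have $F_0(p)\le M_p$ pointwise, and $F_0(p)$ has mass at least $1-\alpha$. Put the missing mass on a fixed point of $\mathcal X$, and call the result $F(p)$. Then $\mathrm{TV}(F(p),M_p)\le\alpha$, so $F$ $2\alpha$-fools $T$.

By independence of $S$ and $S'$,
$$\mathbb E\min\{\kappa_S(x),\kappa_{S'}(x)\}^2\le\mathbb E\,\kappa_S(x)\kappa_{S'}(x)=M_p(x)^2 .$$
The average of $r$ independent copies of $\min\{\kappa_S,\kappa_{S'}\}$ therefore has expected $\ell_1$ distance at most $\sum_xM_p(x)/\sqrt r=1/\sqrt r$ from $F_0(p)$. Completing this average at the same fixed point estimates $F(p)$ with expected TV error at most $1/\sqrt r$. Hence $F$ is learnable.

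**(c)$\Rightarrow$(b).** Let $A$ use $\ell$ examples, let $c_A$ be as in the proof of Theorem 1.6, and put $\tau=\alpha/(2\ell(2\ell+1))$. We choose learnable models $F_1,\dots,F_\ell$ in order. Let $r_j(p)$ be the expected risk of $A$ on an input drawn from
$$F_1(p)\times\dots\times F_j(p)\times p^{\ell-j}.$$

Suppose $F_1,\dots,F_{j-1}$ have been chosen. Fix estimators $\nu^{(1)},\dots,\nu^{(j-1)}$ for them, each with expected TV error at most $\tau$. Define a discriminator whose real examples are $S_1,\dots,S_{j-1},x_{j+1},\dots,x_\ell,V$, and whose value at $x$ is
$$\mathbb E_{z_i\sim\nu^{(i)}_{S_i},\;i<j}\;c_A\big((z_1,\dots,z_{j-1},x,x_{j+1},\dots,x_\ell),V\big).$$
Let $F_j$ be a learnable model that $\tau$-fools it.

When $x\sim p$, the discriminator's mean is within $\ell\tau$ of $r_{j-1}(p)$. When $x\sim F_j(p)$, it is within $\ell\tau$ of $r_j(p)$. Thus $r_j(p)\le r_{j-1}(p)+(2\ell+1)\tau$, and so $r_\ell(p)\le r_0(p)+\alpha/2$.

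The product $f=F_1(p)\times\dots\times F_\ell(p)$ can be estimated to expected TV error $\alpha/16$, uniformly over $\mathcal Q$, by a product $\nu_S$ of estimators. Then $\Pr[f(y)>e\,\nu_S(y)]\le\alpha/8$. Apply Proposition 2.1 with loss $c_A$, $B=1$ and accuracy $\alpha/4$, and run $A$ on the output. The expected risk is at most $r_\ell(p)+\alpha/2\le r_0(p)+\alpha$.

The models and estimators do not depend on $\varepsilon$ or $\delta$. The sample size is therefore $O(\log(2/\delta)/\varepsilon)$. $\square$

*Proof of Corollary 1.5.* In both parts the hypothesis space is $\mathcal X^\ell$, and we apply (b) to the algorithm that returns its input.

(i) Let $\mathcal E$ be the family of disagreement sets of pairs of classifiers, which has finite VC dimension. Identify sequences with their empirical measures, and let $c(Z,V)=\sup_{E\in\mathcal E}|Z(E)-V(E)|$ with $|V|=\ell$. For large $\ell$, a real sample has expected risk at most $\alpha$. By (b) and Jensen's inequality, we can privately output $Z$ with
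$$\mathbb E\sup_{E\in\mathcal E}|Z(E)-p(E)|\le2\alpha .$$
Keep one classifier for each labeling of $Z$ that the class realizes. The best of these at most $2^\ell$ classifiers has expected excess error at most $2\alpha$. The exponential mechanism [MT07], run on a fresh labeled sample, loses a further $\alpha$.

(ii) Let $L$ be the estimator and $\ell$ its sample size. Put $c(Z,V)=\mathbf 1[\mathrm{TV}(L(Z),L(V))>2\alpha]$. A real sample has expected risk at most $2\beta$, so expected risk $3\beta$ is attainable privately. Any $Z$ with $\mathrm{TV}(L(Z),p)>3\alpha$ has risk at least $1-\beta\ge1/2$. Such a $Z$ is therefore output with probability at most $6\beta$. Return $L(Z)$. $\square$

## 4 Tasks, nets, and separations

### 4.1 Arbitrary tasks

**Fact 4.1** (Minimax, [Fan53]). *Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $U'$ be a convex set. If $\Phi:U\times U'\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_U\sup_{U'}\Phi=\sup_{U'}\min_U\Phi$.*

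**Fact 4.2** (Selection, [DL01, Chapter 6]). *Given $t$ distributions and $n$ examples from $p$, one can select one of the distributions with expected TV error at most three times the best error plus $O(\sqrt{\log(2t)/n})$.*

*Proof of Theorem 1.7(i).* Suppose $\mathcal Q$ is learnable. For all $\ell$ and $\beta$, the private sampler of [Act26, AAB⁺26] outputs a dataset whose distribution is within TV distance $\beta$ of $p^\ell$. It uses $O(\log(2/\delta)/\varepsilon)$ examples. Run the non-private solver on that dataset.

Now suppose $\mathcal Q$ is not learnable. Choose $\alpha>0$ such that its minimax expected TV error exceeds $13\alpha$ at every sample size. After deleting any finite subset of $\mathcal Q$, the minimax error still exceeds $4\alpha$ at every sample size. Otherwise Fact 4.2, applied to the estimate together with the deleted distributions, would learn $\mathcal Q$ to error $13\alpha$.

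*Hard priors.* Fix $N\ge4/\alpha^2$. Maps from $\mathcal X^N$ to sub-probability vectors form a compact convex set in the product topology. The risk $\mathbb E\sum_x(p(x)-\nu_S(x))_+$ is convex in $\nu$, and is continuous by dominated convergence. Completing $\nu_S$ to a probability vector cannot increase this risk, and turns it into expected TV error.

Fact 4.1 therefore gives a finitely supported prior $\pi_N$ under which every $N$-sample estimator has error more than $4\alpha$. Since deleting finite sets preserves the lower bound, we can choose these priors to have pairwise disjoint supports.

*Hard tests.* Let $\mathcal F_N$ be the convex hull of the models $p\mapsto M_p$, where $M$ outputs one example and is $(1,\delta)$-private with
$$n\le\alpha\sqrt N/2,\qquad n\delta\le\alpha^2/8 .$$
By Lemma 3.2 and convexity, every $F\in\mathcal F_N$ has an $N$-sample estimator with expected error at most $\alpha$. Hence $\mathbb E_{p\sim\pi_N}\mathrm{TV}(p,F(p))>3\alpha$.

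This expectation is the maximum of $\mathbb E_{p\sim\pi_N}[p(t_p)-F(p)(t_p)]$ over families of functions $t_p:\mathcal X\to[0,1]$. These families form a compact convex set, and the expression is continuous in the family and affine in each argument. By Fact 4.1, a single family satisfies
$$\mathbb E_{p\sim\pi_N}\big[p(t_p)-F(p)(t_p)\big]\ge3\alpha\qquad\text{for all }F\in\mathcal F_N.\tag{5}$$
The supports are disjoint, so this defines each $t_p$ at most once. Set $t_p=0$ for all other $p$.

*The task.* An answer is a nonempty finite sequence of examples. It is correct for $p$ if the average of $t_p$ over it is at least $p(t_p)-\alpha$. By Hoeffding's inequality, returning $\lceil\log(1/\beta)/(2\alpha^2)\rceil$ examples solves the task with failure probability $\beta$.

Suppose a $(1,\delta)$-private algorithm with $n\delta\le\alpha^2/8$ solves it with failure probability $\alpha$. Let $M$ return a random entry of its answer. Then $M_p(t_p)\ge p(t_p)-2\alpha$ for all $p\in\mathcal Q$. This contradicts (5) for $N\ge4n^2/\alpha^2$. $\square$

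### 4.2 Universal nets

*Proof of Theorem 1.7(ii).* Suppose $\mathcal Q$ is coverable, and take an $(m,C,\alpha/8)$-cover. Let $M$ be Algorithm 1 with $\mathcal Y=\mathcal X$ and $v=0$. Since $\Xi\le1$, we have $M_p(x)\ge\mathbb E\mu(x)$.

Call $x$ *good* if $\Pr_S[p(x)>C\nu_S(x)]\le1/4$. Points that are not good have total $p$-mass at most $\alpha/2$. For a good $x$, with probability at least $1/2$, at least $h$ blocks satisfy $p(x)\le C\nu_{S_i}(x)$. As in (4), this gives $M_p(x)\ge p(x)/(8C)$.

Consequently $p(E)\ge\alpha$ implies $M_p(E)\ge\alpha/(16C)$. Run $M$ on $L$ disjoint samples. This preserves privacy and produces $L$ independent draws from $M_p$. By the net theorem [HW87], it suffices to take
$$L=O\Big(\frac C\alpha\Big(d\log\frac {2C}\alpha+\log\frac1\beta\Big)\Big).$$

Conversely, fix $\eta>0$. Take a private universal net algorithm $M$ with $d=1$, $\alpha=\eta/2$, $\beta=1/2$ and $n\delta$ sufficiently small. Let $L$ bound the size of its output. Lemma 3.2 gives distributions $\kappa_S$ over sets with $\mathbb E\,\mathrm{TV}(\kappa_S,M_p)\le\eta/8$.

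Choose a probability vector with $\nu_S(x)\ge\Pr_{Z\sim\kappa_S}[x\in Z]/L$ for all $x$, and put
$$E_S=\{x:p(x)>4L\nu_S(x)\}.$$
By a union bound, $Z\sim\kappa_S$ meets $E_S$ with probability at most $1/4$.

Fix $S$ with $\mathrm{TV}(\kappa_S,M_p)<1/4$. A fresh run of $M$ then meets $E_S$ with probability less than $1/2$. The net guarantee for the family $\{E_S\}$ forces $p(E_S)<\eta/2$. All other $S$ have total probability at most $\eta/2$. Hence $\nu$ is a cover with parameters $C=4L$ and $\eta$. $\square$

### 4.3 The three conditions differ

*Proof of Theorem 1.7(iii).* For the first separation, take disjoint blocks of sizes $2,4,6,\dots$. Let $\mathcal Q$ contain the uniform distribution on every half of every block. One example identifies the block, and the uniform distribution on that block is a cover with $C=2$. The class is not learnable, because a bounded sample reveals a vanishing fraction of a random half of a large block.

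For the second separation, take disjoint blocks $\mathcal X_s=[q]\times[q]$ for $s\ge2$, where $q=q(s)\ge s$ is sufficiently large. Let $u_s$ be uniform on $\mathcal X_s$. For $\sigma:[q]\to[q]$, let $p_\sigma$ be uniform on the graph of $\sigma$. For a discriminator $T$ with $k$ real examples, define
$$\Delta_T(\sigma)=\mathbb E_{x\sim u_s,\,V\sim p_\sigma^k}T(x,V)-\mathbb E_{x\sim p_\sigma,\,V\sim p_\sigma^k}T(x,V).$$
We choose $q^s$ functions with two properties.

1. Any two agree on at most $\sqrt q$ inputs.
2. For every $0\le k\le s$ and every $T:\mathcal X_s^{k+1}\to\{0,\frac1s,\dots,1\}$, at most $q^{2k+2}$ of them have $|\Delta_T(\sigma)|>1/s$. We call these functions *exceptional* for $T$.

*Existence.* Draw the functions independently and uniformly. Property 1 fails with probability at most $q^{2s}/\lfloor\sqrt q\rfloor!$, which tends to zero as $q$ grows.

For Property 2, fix $T$. If the first coordinate of $x$ does not occur in $V$, the value of $\sigma$ there is uniform and independent of $V$. Thus $|\mathbb E_\sigma\Delta_T(\sigma)|\le k/q$. Changing one value of $\sigma$ changes $\Delta_T$ by at most $(2k+1)/q$. By McDiarmid's inequality, for large $q$ a function is exceptional with probability at most $e^{-a_sq}$, where $a_s>0$ depends only on $s$.

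Put $j=q^{2k+2}$. There are $(s+1)^j$ choices of $T$. Some choice has $j$ exceptional functions with probability at most $((s+1)q^se^{-a_sq})^j$, which also tends to zero. So suitable functions exist. Let $\mathcal Q$ consist of the resulting $p_\sigma$ over all blocks.

*$\mathcal Q$ is not coverable.* Fix $m$, $C$ and an estimator $\nu$. Choose $s>2m+2$ with $(C+1)/s\le1/2$. For $S\in\mathcal X_s^m$, the set
$$D_S=\{x\in\mathcal X_s:C\nu_S(x)\ge1/q\}$$
has $u_s(D_S)\le C/q$. By Property 2 with $k=0$, at most $q^2$ functions have $p_\sigma(D_S)>1/2$. There are only $q^{2m}$ samples, so some chosen function has $p_\sigma(D_S)\le1/2$ for every $S$. For this function, the cover fails with probability at least $1/2$.

*$\mathcal Q$ satisfies (c).* Fix a discriminator $T$ with $k$ real examples, fix $\alpha>0$, and let $s_0=\max\{k,\lceil2/\alpha\rceil\}$. In blocks with $s<s_0$, declare every function exceptional. In the other blocks, round $T$ down to multiples of $1/s$ and use Property 2.

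Set $F(p_\sigma)=p_\sigma$ if $\sigma$ is exceptional, and $F(p_\sigma)=u_s$ otherwise. Rounding changes $\Delta_T$ by at most $1/s$, so $F$ $\alpha$-fools $T$.

To learn $F$ from $t$ examples, identify the block and return an exceptional distribution consistent with all the examples. If there is none, return $u_s$. By Property 1, the error probability is at most $q^{\max\{s_0,\,2k+2\}-t/2}$. Since $q\ge2$, this tends to zero uniformly over $\mathcal Q$ as $t$ grows. $\square$

## 5 Discussion

The starting point is the synthetic-data reduction of [Act26, AAB⁺26], which builds on [GKM21, KKMV23]. Theorem 1.7(i) shows that its hypothesis is necessary if every task is to be solved. Theorem 1.4 shows how far the hypothesis can be weakened when answers can be evaluated on held-out data.

Haghtalab, Roughgarden, and Shetty [HRS20] privately learn VC classes under smooth marginals. Blanchard, Shetty, and Rakhlin [BSR26] extend this to generalized smoothness and also study its necessity. Both conditions give covers with $m=0$. In our model, where $\delta>0$ and $\mathcal Q$ need not be closed under mixtures, no common reference measure is required. The last step in the proof of Corollary 1.5(i) is the semi-private learner of [ABM19].

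Several ingredients have precedents. The probability in Definition 1.2 is the coverage profile of [CHG⁺25]. Fooling a fixed discriminator is the viewpoint of outcome indistinguishability [DKR⁺21] and, for distribution-free private synthetic data, of [BLM20]. Algorithm 1 can be viewed as a weighted form of private selection from overlapping lists [GGKM21, AAL25], followed by the exponential mechanism. Related uses of private sampling and postselection appear in [CCWL⁺26, LT19]. Inequality (3) is a standard PAC-Bayes bound [Cat07], and connections between privacy and priors are studied in [DR18, MSS23].

The necessity direction of Theorem 1.4 uses losses on several held-out examples. For problems with $k=1$ alone, or for VC classes alone with a learner tailored to each class, we prove only that pseudo-learnability is sufficient. We also obtain no polynomial bound for general pseudo-learnable classes, and we make no claim of computational efficiency.
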